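# *From Pseudo-Polynomial to Polynomial*: A Factor-Two Threshold in Goal-Oriented Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the age-aware remote Markov decision process (AR-MDP) of Li, Wu, Lee and Sun, a controller samples a finite source over a channel with bounded i.i.d. delay. It holds its action between deliveries and minimizes average cost under a sampling budget $f$. The known algorithms are polynomial in the number of candidate waiting times, and the natural grid has order $1/f$ of them. We ask whether the dependence on $1/f$ can be made polylogarithmic if the budget is raised to $cf$. The answer changes at $c=2$.

For every fixed $1\le c<2$, it is NP-hard to tell whether a given cost is attainable with budget $f$ or is missed by a constant even with budget $cf$. This holds with two actions, unit delay and strictly positive transition matrices. Unconditionally, a source-independent menu of waiting-time distributions that loses no cost at such a factor needs $\Omega(1/f)$ entries, already for sources with $\operatorname{polylog}(1/f)$ states.

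For every fixed $c>2$ and every source with irreducible transition matrices, one linear program gives a policy with frequency at most $cf$ and cost at most the optimum for budget $f$. The running time is polynomial in the input length and the maximum delay, with no bound on mixing times. The factor drops to $1+\varepsilon$ if, in addition, the number of states is fixed or the diagonal transition probabilities are bounded below. The case $c=2$ remains open.

## I. Introduction

Research on the Age of Information has shown that a sampler can gain by waiting before it sends the next update [2]. When the goal is freshness, the best waiting time has a simple threshold form. Goal-oriented sampling instead judges a sample by the decisions that it supports. The best wait then depends on the dynamics of the source and has to be computed.

Li, Wu, Lee and Sun [1] formalized this task as the AR-MDP. Their algorithm QuickBLP takes a finite set $\mathcal Z$ of waiting times as input, and its stated complexity is polynomial in $|\mathcal Z|$ [1, Sec. VII-B]. Under a budget of $f$ samples per slot, the mean gap between samples is at least $1/f$. A grid of consecutive waiting times therefore has order $1/f$ points, which is exponential in the number of bits of $f$.

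This leads to a question: *is the full grid necessary, and how much extra sampling would allow us to dispense with it?*

We show that the threshold is a factor of two. Below it, the full grid has optimal order among source-independent menus, and planning is NP-hard. Above it, for irreducible sources, a menu whose size grows like $\log(1/f)$ loses no cost at all.

The reason is that a source may be running in any one of many periodic modes. Finding a single waiting time that suits most of them is a constraint satisfaction problem. One additional *scouting sample* reveals the mode. Our main technical result shows that this is the worst case: $2+\varepsilon$ coarsely timed samples can replace one precisely timed sample for every finite chain.

**Table I. Planning with budget $cf$ against the optimum for budget $f$.** The factor $c$ is fixed, the transition matrices are irreducible, and the maximum delay is fixed.

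| Factor | Sources | Source-independent menu size | Planning |
|---|---|---|---|
| $1<c<2$ | all | $\Theta(1/f)$ in the worst case | NP-hard |
| $c>2$ | all | $\operatorname{poly}(\lvert\mathcal S\rvert)\log(2/f)$ | polynomial time |
| $c>1$ | fixed $\lvert\mathcal S\rvert$, or diagonals bounded below | $\operatorname{poly}(\lvert\mathcal S\rvert)\log(2/f)$ | polynomial time |

## II. Related Work and Novelty

### A. Sampling Under Random Delay

Age-optimal waiting reduces to a search for one threshold [2]. Liyanaarachchi, Ulukus and Akar [3] optimize state-dependent waits for monitoring a Markov source, using policy iteration with a cap on the wait. The closest work is [1]. We use its model, its lifted state [1, Lemma 1] and a variant of its linear program [1, Problem 7]. Our lower bounds do not contradict its complexity statements, which take $\mathcal Z$ as an explicit list.

### B. Choosing When to Observe

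Self-triggered MDPs [4] and MDPs with observation costs [5] also hold an action until a chosen observation time. The dynamic program in [4] searches all waits up to a prescribed cap.

Brázdil *et al.* [6] synthesize timeouts in continuous-time chains. They give an exponential-time approximation by discretization, and prove NP-hardness when several states must share a timeout. Our hardness result needs no such sharing constraint. We know of no earlier approximation threshold for the sampling frequency in these models.

### C. The Novelty of This Work

- **Lower bounds.** We construct sources on which an efficient planner, or a small menu, needs nearly two samples per useful decision. Encoding assignments in cycles of coprime lengths goes back to Stockmeyer and Meyer [7]. We combine this idea with Label Cover [8], [9] and with the distance property of Chinese remainder codes [10].

- **Exact replacement of a wait.** We decompose the occupation measure of an arbitrary wait into those of a small family of waits. The decomposition is exact, so slow mixing has no error to amplify.

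- **Regularity without mixing.** The decomposition rests on two estimates valid for every finite chain. The first adapts the averaging argument of Norris, Peres and Zhai [11]. The second uses a rotation argument in the spirit of Dmitriev and Dynkin [12], followed by the resolvent method of LeVeque and Trefethen [13] and Spijker [14].

### D. Notations

The row vector $e_s$ is the unit mass at $s$. Inequalities between vectors or matrices are entrywise. For a nonnegative vector $\beta$, its total weight is $|\beta|$. Geometric random variables take values in $\{1,2,\dots\}$. Input numbers are rational and written in binary.

## III. System Model and Problem Formulation

### A. Protocol and Assumptions

The source has finite state and action spaces $\mathcal S$ and $\mathcal A$, transition matrices $P_a$, and costs $C(s,a)\in[0,1]$. We assume throughout that each $P_a$ is irreducible. The initial state and action are arbitrary.

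Sample $i$ is taken at slot $S_i$, with $S_0=0$, and is delivered at $D_i=S_i+Y_i$. The delays are i.i.d. with law $\nu$ on $\{1,\dots,M\}$, independently of the source. At $D_i$ the controller learns $(X_{S_i},Y_i)$. It then chooses an action $A_i$ and an integer wait $Z_i\ge0$, so that

$$a_t=A_i\quad(D_i\le t<D_{i+1}),\qquad S_{i+1}=D_i+Z_i .$$

Policies may be randomized and history dependent.

### B. The Planning Problem

Let $N_t$ count the samples taken before slot $t$. The cost and the frequency of a policy $\pi$ are

$$J(\pi)=\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_{j<t}C(X_j,a_j),\qquad F(\pi)=\limsup_{t\to\infty}\frac{\mathbb E N_t}{t}.$$

For $0<f\le 1$, the benchmark is $h^\star(f)$, where $h^\star(g)=\inf\{J(\pi):F(\pi)\le g\}$. For the regenerative policies of [1], the constraint $F\le f$ says that the mean gap between samples is at least $1/f$. We write $\rho^\star$ for the optimum without a frequency constraint.

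**Problem 1** (*Planning with factor $c\ge1$*). Given the source, $\nu$ and $f$, compute a policy $\pi$ and its cost $J(\pi)$ such that

$$F(\pi)\le cf,\qquad J(\pi)\le h^\star(f).$$

**Definition 1.** A *menu* $\mathcal M$ is a finite set of laws on the nonnegative integers, each with finite mean. At every delivery, an *$\mathcal M$-policy* selects an action and a law from $\mathcal M$, using its history and private randomness. It then draws its wait from that law. Let $h_{\mathcal M}(g)$ be the infimum of $J$ over $\mathcal M$-policies with $F\le g$.

The set $\mathcal Z$ of [1] is a menu of point masses.

## IV. Below Twice the Budget: Lower Bounds

Fix a rational $\varepsilon\in(0,1)$, and set

$$\theta=\varepsilon/32,\qquad h_0=1-\theta+5\theta^2 .$$

### A. The Lock Source

A *lock* consists of cycle lengths $\ell_1,\dots,\ell_m$ and sets $B_j\subseteq\mathbb Z/\ell_j\mathbb Z$. Its value at time $t$ is

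$$\operatorname{val}(t)=\frac1m\,\#\{j:\ t\bmod \ell_j\in B_j\}.$$

Let $N\ge1/\theta$ be an integer and let $f=1/N$. The *lock source* has two actions. Its state $(j,\varphi,a',w)$ records a cycle, a phase in that cycle, the previous action and a lamp $w\in\{0,1\}$. The cost is $1-w$. The regular transition under action $a$ is as follows.

- If $a=a'$, the phase advances by one. A lit lamp goes out with probability $1/(\theta N)$, and an unlit lamp stays unlit.
- If $a\ne a'$, the next state is $(j',1,a,\mathbf 1\{\varphi\in B_j\})$, where $j'$ is uniform on $\{1,\dots,m\}$.

Independently in each slot, with probability $\theta/N$, a *reset* replaces this transition by a jump to a uniform state. Both transition matrices are therefore strictly positive.

Thus a change of action at a good phase lights the lamp, and every change draws a new hidden cycle.

**Lemma 1** (*One sample or two*). Let the delay be a constant $d\le N$.

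(i) If $\operatorname{val}(T)=1$ for an integer $T\in[N,(1+\theta)N]$, then $h^\star(f)\le h_0$.

(ii) Suppose that a policy draws every wait from a law with $\mathbb E\operatorname{val}(Z+d)\le\theta$. If it has $F\le(2-\varepsilon)f$, then $J\ge h_0+\varepsilon^2/150$.

*Proof.* See Appendix A. ∎

### B. Hardness and Menu Size

**Theorem 1** (*NP-hardness*). Consider sources with two actions, costs in $\{0,1\}$ and strictly positive transition matrices.

(i) With unit delay, it is NP-hard to distinguish

$$h^\star(f)\le h_0\qquad\text{from}\qquad h^\star\big((2-\varepsilon)f\big)\ge h_0+\varepsilon^2/150 .$$

Hence Problem 1 is NP-hard for every fixed $1\le c<2$.

(ii) With a constant delay written in binary, it is NP-hard to distinguish $\rho^\star\le h_0$ from $\rho^\star\ge h_0+\varepsilon^2/150$.

The next result needs no complexity assumption.

**Theorem 2** (*The full grid has optimal order*).

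(i) Let $1/f\ge32/\varepsilon$ be an integer, and let the delay be one. There is a number of states, polynomial in $1/\varepsilon$ and $\log(1/f)$, with the following property. For every menu with $|\mathcal M|\le\varepsilon^2/(3072f)$, some lock source of that size satisfies

$$h_{\mathcal M}\big((2-\varepsilon)f\big)\ge h^\star(f)+\varepsilon^2/150 .$$

(ii) For every source and every delay law on $\{1,\dots,M\}$, the grid $\mathcal Z=\{0,\dots,M+\lceil1/(\varepsilon f)\rceil\}$ satisfies $h_{\mathcal Z}((1+\varepsilon)f)\le h^\star(f)$.

*Proof of Theorems 1 and 2.* See Appendix B. ∎

## V. Above Twice the Budget: Planning with a Scouting Sample

### A. Two Estimates for Finite Chains

Let $Q$ be any stochastic matrix on $n$ states. Write

$$O_T=\sum_{t=0}^{T-1}Q^t,\qquad u_s(t)=Q^t(s,s),$$

and put $u_s(t)=0$ for $t<0$.

**Lemma 2** (*One time against the time average*). For all $t\ge0$,

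$$(t+1)Q^t\le n\,O_{t+1}.\tag{1}$$

If $T\ge4n$ and $\lambda=2n/T$, then for all $t\ge 3T/4$,

$$Q^t\le\lambda\, e^{\lambda\max(t-T,0)}\,O_T .\tag{2}$$

*Proof.* See Appendix C. ∎

Fix an integer $L\ge10n$. Call a positive integer $p$ an *effective period* of $s$ if

$$u_s(t')\ \ge\ u_s(t)-\frac{2n}{L}-2n^2L\,\frac{|t-t'|}{t}\tag{3}$$

for all $t\ge1$ and all integers $t'\equiv t\pmod p$.

**Lemma 3** (*Effective periods*). Every state $s$ has an effective period $p_s\le L$. If $Q(s,s)\ge1/L$, one may take $p_s=1$.

*Proof.* See Appendix D. ∎

So a return probability is approximately determined by the leading digits of the time and by one short residue.

### B. Exact Replacement of a Wait

Take an integer $\kappa\ge500n^2$, and set $L=\kappa^2$ and $K=\kappa^{14}$. Let $\mathcal W(\bar p,T_0)$ be the set of laws of

$$W=r+p(\Gamma_1+\dots+\Gamma_k),\tag{4}$$

where the $\Gamma_l$ are independent geometric variables with mean $2^i$. The integer parameters satisfy

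$$1\le p\le\bar p,\quad 0\le r\le p,\quad 0\le k\le K,\quad r+k\ge1,\quad 1\le2^i\le T_0 .$$

This family contains the constants $1,\dots,K$ and the geometric laws with mean $2^i\le T_0$.

**Lemma 4** (*Exact decomposition*). For every state $x$ and every $1\le T\le T_0$, there are row vectors $\beta_W\ge0$, indexed by $\mathcal W(L,T_0)$, such that

$$e_xO_T=\sum_W\beta_W\,\mathbb E O_W,\qquad \sum_W|\beta_W|\le2+\frac{500n^2}{\kappa}.\tag{5}$$

If one integer $p$ is an effective period of every state, the same identity holds over $\mathcal W(p,T_0)$ with total weight at most $1+500n^2/\kappa$.

*Proof sketch.* Take a scouting sample at a random early time and observe a state $s$. Aim a second sample near time $T$, in the correct residue class modulo $p_s$. By Lemmas 2 and 3, the resulting terminal law falls short of $e_xQ^T$ by only a small multiple of $e_xO_T/T$. Scale this scheme down slightly. The remaining occupation measure can then be supplied exactly by geometric waits of small total weight. Appendix E gives the full proof. ∎

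### C. One Linear Program

Let $\gamma=(s,\delta,a)$ denote a value of the lifted state $(X_{S_i},Y_i,A_{i-1})$. We charge epoch $i$ for the slots in $[S_i,S_{i+1})$. Define the column vector $c_b(z)=\sum_{j<z}P_b^j\,C(\cdot,b)$.

Under action $b$ and wait $z$, the epoch has transition law, cost and duration

$$\begin{aligned}
\mathsf p\big((s',\delta',a')\mid\gamma,b,z\big)&=\nu(\delta')\,[P_a^\delta P_b^z](s,s')\,\mathbf 1\{a'=b\},\\
\mathsf c(\gamma,b,z)&=e_s\big(c_a(\delta)+P_a^\delta c_b(z)\big),\\
\mathsf d(\gamma,b,z)&=\delta+z .
\end{aligned}$$

For a law $\mu$ in place of $z$, take expectations.

**Problem 2** (*Menu LP with budget $g$*). Over $y(\gamma,b,\mu)\ge0$ with $\mu\in\mathcal M$, minimize $\sum y\,\mathsf c$ subject to

$$\sum y\,\mathsf d=1,\qquad\sum y\le g,\qquad \sum_{b,\mu}y(\gamma',b,\mu)=\sum_{\gamma,b,\mu}y(\gamma,b,\mu)\,\mathsf p(\gamma'\mid\gamma,b,\mu)\quad\forall\gamma'.$$

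**Algorithm 1.** The inputs are the source, $\nu$, $f$ and $\varepsilon\in(0,1]$.

1. Set $n=|\mathcal S|+1$, $\kappa=\lceil2000n^2/\varepsilon\rceil$ and $T_0=\lceil4/(\varepsilon f)\rceil$.
2. Let $\mathcal M$ consist of the laws of $r'+M(W-1)$, for $0\le r'<M$ and $W\in\mathcal W(L,T_0)$.
3. Solve Problem 2 with $g=(2+\varepsilon)f$.
4. Return its value $v$ and the policy constructed in Appendix F-B.

**Theorem 3** (*Polynomial time above two*). The menu of Algorithm 1 depends only on $|\mathcal S|,M,\varepsilon,f$ and has size $O(M\kappa^{18}\log T_0)$. For every source with irreducible transition matrices, the returned $\mathcal M$-policy satisfies

$$F\le(2+\varepsilon)f,\qquad J=v\le h^\star(f).$$

The number of bit operations is polynomial in the input length, $M$ and $1/\varepsilon$.

By Theorem 1(ii), polynomial dependence on $M$ cannot be replaced by polynomial dependence on $\log M$ unless P = NP.

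**Theorem 4** (*When scouting is unnecessary*). With a modified menu, Theorem 3 holds with $1+\varepsilon$ in place of $2+\varepsilon$ in each of the following cases.

(i) $P_a(s,s)\ge\sigma>0$ for all $s,a$. The menu size and running time then also depend polynomially on $1/\sigma$.

(ii) $|\mathcal S|$ is fixed. The menu size is then $M\operatorname{poly}(1/\varepsilon)\log T_0$.

*Proof of Theorems 3 and 4.* See Appendix F. ∎

## VI. Conclusion and Future Directions

For AR-MDPs with irreducible transition matrices and polynomially bounded delay, the infimum of the frequency factors achievable in polynomial time is exactly two, unless P = NP. The same factor separates source-independent menus of order $1/f$ from menus that grow logarithmically in $1/f$.

The endpoint $c=2$ is not settled here. The polynomial in Theorem 3 also has high degree, so Algorithm 1 is a complexity result and is not offered as a practical replacement for QuickBLP. It would be useful to find the best dependence on $|\mathcal S|$, and to decide whether a small menu of deterministic waits can do as well as (4).

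## Appendix A: Proof of Lemma 1

Call a delivery a *switch* if the controller changes its action there.

### A. Part (i)

Switch at every delivery and wait $T-d$ slots. Then $F=1/T\le f$.

Consider a switch at slot $D$, other than the first. With probability at least $1-(2T+1)\theta/N\ge1-3\theta$, none of the slots $D-T,\dots,D+T$ is entered by a reset. On this event the phase at $D$ is $T$ modulo the cycle length, so the switch lights the lamp. The expected number of lit slots among $D+1,\dots,D+T$ is then

$$\theta N\Big(1-\big(1-\tfrac1{\theta N}\big)^T\Big)\ge\theta N(1-e^{-1/\theta})\ge\theta N(1-\theta).$$

Dividing by $T$ gives $1-J\ge\theta(1-3\theta)(1-\theta)/(1+\theta)\ge\theta-5\theta^2$. ∎

### B. Part (ii)

Generate an independent uniform index $j'$ in every slot, whether or not the transition uses it. A switch is a *success* if the current phase lies in the current $B_j$. A switch at $D_i$ is *lucky* if $(Z_i+d)\bmod\ell_{j'}\in B_{j'}$, for the index generated at $D_i$.

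Let $N^{\rm suc}$, $N^{\rm luck}$ and $N^{\rm res}$ count successes, lucky switches and resets before slot $t$. The index $j'$ is independent of the past and of $Z_i$. Therefore

$$\mathbb EN^{\rm luck}\le\theta\,\mathbb EN_t,\qquad \mathbb EN^{\rm res}\le\theta t/N .$$

Suppose that $D_i$ is a switch and $D_{i+1}$ is a success. Then either $D_i$ is lucky, or a reset enters one of the slots $D_i,\dots,D_{i+1}$. Each reset lies in at most two such intervals. There are thus at most $N^{\rm luck}+2N^{\rm res}$ successes of this kind.

Every other success is the first delivery or follows a delivery that is not a switch. There are at most $1+N_t-N^{\rm suc}$ of these. Hence

$$2N^{\rm suc}\le N_t+N^{\rm luck}+2N^{\rm res}+1 .$$

Apart from successes, the lamp can be lit only by a reset, by the transition following a reset, or initially at slots $0$ and $1$. So there are at most $N^{\rm suc}+2N^{\rm res}+2$ lightings. Each lasts at most $\theta N$ slots in expectation before it ends or is overwritten. Since $NF/2\le1-16\theta$,

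$$1-J\le\theta N\Big(\frac{(1+\theta)F}{2}+\frac{3\theta}{N}\Big)\le\theta\big((1+\theta)(1-16\theta)+3\theta\big)\le\theta-12\theta^2 .$$

Thus $J\ge h_0+7\theta^2\ge h_0+\varepsilon^2/150$. ∎

## Appendix B: Proof of Theorems 1 and 2

### A. Theorem 1

We use the following consequence of the PCP theorem and parallel repetition [8], [9]. For every $\theta>0$ there is an alphabet size $q$ for which this problem is NP-hard. Given constraints, each on two distinct variables with values in $\{0,\dots,q-1\}$, distinguish a satisfiable system from one in which no assignment satisfies more than a fraction $\theta$ of the constraints.

Give the variables distinct primes $p_i\ge q$ of polynomial magnitude. An integer $t$ encodes the assignment $i\mapsto(t\bmod p_i)\bmod q$. For a constraint on variables $i,i'$, create a cycle of length $p_ip_{i'}$. Let its set $B_j$ consist of the residues whose two labels satisfy the constraint. Then $\operatorname{val}(t)$ is the fraction of constraints satisfied by the assignment that $t$ encodes.

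Take $N=\lceil\theta^{-1}\prod_ip_i\rceil$. The lock source and $f=1/N$ have polynomial encoding length. By the Chinese remainder theorem, every assignment is encoded by an integer in $[N,(1+\theta)N]$.

If the system is satisfiable, Lemma 1(i) applies. In the other case $\operatorname{val}(t)\le\theta$ for all $t$, so Lemma 1(ii) applies to every policy with $F\le(2-\varepsilon)f$. Taking $d=1$ proves (i).

Taking $d=N$ proves (ii), because every policy then has $F\le f$. ∎

### B. Theorem 2

Let $N=1/f$, $k=\lceil3/\theta\rceil$ and $m=\lceil k^2\log_2N\rceil$. Use the first $m$ primes as cycle lengths. For each integer *target* $T\in[N,(1+\theta)N]$, form the lock with $B_j=\{T\bmod\ell_j\}$, and call its value $\operatorname{val}_T$. All these sources have $4\sum_j\ell_j=O(m^2\log m)$ states. Each has $h^\star(f)\le h_0$ by Lemma 1(i).

Two distinct targets agree modulo at most $\log_2N$ primes. Also $r\le1+\binom r2$ for every integer $r\ge0$. Apply this to the number of targets congruent to $t$ modulo each prime. For any $k$ distinct targets and any $t$, we obtain

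$$\sum_T\operatorname{val}_T(t)\le1+\binom k2\frac{\log_2N}{m}\le\frac32<k\theta .$$

Say that a law *serves* $T$ if $\mathbb E\operatorname{val}_T(Z+1)>\theta$. The display shows that each law serves at most $k-1<3/\theta$ targets.

There are more than $\theta N$ targets. A menu of size at most $\theta^2N/3=\varepsilon^2/(3072f)$ therefore leaves one unserved. Lemma 1(ii) for that target proves (i).

For (ii), let $B=\lceil1/(\varepsilon f)\rceil$ and simulate any policy. Whenever its remaining wait exceeds $M+B$, wait $B$ slots and take an extra sample. Ignore that sample and keep the action. The action process is unchanged, and the frequency rises by at most $1/B\le\varepsilon f$. ∎

## Appendix C: Proof of Lemma 2

For the chain $Q$, let $w_{s,y}(i)=\Pr_s(X_i=y,\ X_1,\dots,X_i\ne s)$, with $w_{s,y}(0)=\mathbf 1\{s=y\}$. Decomposing a path at its last visit to $s$ gives

$$Q^t(s,y)=\sum_{i\ge0}u_s(t-i)\,w_{s,y}(i),\qquad \sum_{v+i=t}Q^v(x,s)\,w_{s,y}(i)\le Q^t(x,y).\tag{6}$$

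Therefore

$$\begin{aligned}
(t+1)Q^t(x,y)&=\sum_s\sum_{v=0}^tQ^v(x,s)Q^{t-v}(s,y)\\
&=\sum_s\sum_{j=0}^tu_s(j)\sum_{v+i=t-j}Q^v(x,s)w_{s,y}(i)\ \le\ n\sum_{j=0}^tQ^{t-j}(x,y).
\end{aligned}$$

This is (1), or equivalently $(t+1-n)Q^t\le nO_t$.

For $t\ge3T/4$ we have $t+1-n\ge T/2$. Hence $Q^t\le\lambda O_t$ and $O_{t+1}\le(1+\lambda)O_t$. Monotonicity of $O_t$ gives (2) for $t\le T$, and iteration gives it for $t>T$. ∎

## Appendix D: Proof of Lemma 3

### A. No Likely Short Return

Suppose that $u_s(p)<1/L$ for all $1\le p<L$. By the strong Markov property, $O_L(y,s)\le O_L(s,s)\le2$ for every $y$. For $t\ge L$, (1) gives

$$Q^t=Q^{t-L+1}Q^{L-1}\le\frac nL\,Q^{t-L+1}O_L .$$

Hence $u_s(t)\le2n/L$ for all $t\ge1$, and (3) holds with $p=1$.

### B. A Likely Short Return

Now let $p<L$ be any positive integer with $u_s(p)\ge1/L$. We show that it is an effective period. Put $A=Q^p$ and $\phi_z(y)=[(I-zA)^{-1}](y,s)$.

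For $|z|<1$, first-passage decomposition gives $|\phi_z(y)|\le|\phi_z(s)|$ and $\phi_z(s)(1-g(z))=1$. Here $g$ is the possibly defective generating function of the first return time to $s$ under $A$. By continuity, both facts hold at every $z=e^{\mathrm i\vartheta}$, $0<|\vartheta|\le\pi$, where $I-zA$ is invertible. We claim that at these points

$$|1-z|\,|\phi_z(s)|\le nL .\tag{7}$$

*Case $|\vartheta|\ge\pi/n$.* Here $|1-z|\ge2/n$. Moreover,

$$\operatorname{Re}(1-g(z))\ge A(s,s)(1-\cos\vartheta)\ge\frac{|1-z|^2}{2L}.$$

So the left side of (7) is at most $2L/|1-z|\le nL$.

*Case $|\vartheta|<\pi/n$.* The $n$ numbers $\psi(y)=\phi_z(y)/\phi_z(s)$ lie in the closed unit disc. Some rotation puts all the nonzero ones at angular distance at least $\pi/n$ from the positive real axis. That rotation is within $\pi/(2n)$ of $k\vartheta$, modulo $2\pi$, for an integer $0\le k\le3\pi/|\vartheta|$. Thus

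$$\operatorname{Re}\big(z^k\psi(y)\big)\le\cos\frac{\pi}{2n}\le1-\frac1{n^2}\qquad\text{for all }y .$$

Take the $(s,s)$ entry of the identity

$$(I-zA)^{-1}=z^kA^k(I-zA)^{-1}+\sum_{j<k}z^jA^j .$$

Divide by $\phi_z(s)$ and take real parts. This gives $1\le1-n^{-2}+k/|\phi_z(s)|$. Hence $|1-z||\phi_z(s)|\le|\vartheta|kn^2\le3\pi n^2\le nL$, which proves (7).

We now use Spijker's lemma [14]. If $R$ is a ratio of polynomials of degree at most $n$ and has no pole on the unit circle, then

$$\int_{|z|=1}|R'(z)|\,|dz|\le2\pi n\max_{|z|=1}|R(z)| .$$

The function $R(z)=(1-z)\phi_z(y)$ is such a ratio. It is analytic in the open disc, and by (7) it has no pole on the circle and is bounded there by $nL$. Cauchy's formula for the coefficients of $R'$ gives

$$|A^j(y,s)-A^{j-1}(y,s)|\le n^2L/j\qquad(j\ge1).$$

Write $t=p(j-1)+r\ge 1$ with $0\le r<p$, and average over $y$ with weights $Q^r(s,y)$. Since $pj>t$,

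$$|u_s(t+p)-u_s(t)|\le n^2Lp/t .$$

Summing along a residue class gives $|u_s(t')-u_s(t)|\le n^2L|t-t'|/\min(t,t')$ for positive $t'\equiv t\pmod p$. This proves (3) when $t'\ge t/2$. When $t'<t/2$, the right side of (3) is negative. ∎

## Appendix E: Proof of Lemma 4

If $T\le K$, the constant $T$ belongs to the family and there is nothing to prove. Assume $T>K$, and put

$$G=e_xO_T,\qquad\alpha=\kappa/T,\qquad\lambda=2n/T,\qquad\eta=48n/\kappa .$$

### A. Aiming at a Time

For $1\le t\le T$ and any $p\ge1$, we construct $W=W(t,p)$ with law in $\mathcal W(p,T_0)$ such that $W\equiv t\pmod p$ and

$$\mathbb EW\ge t-\frac{2T}K,\qquad \mathbb E|W-t|\le\frac{2T}{\sqrt K},\qquad \Pr(W-t>v)\le2e^{-\alpha v}\quad(v\ge0).\tag{8}$$

Write $t=r+pm$ with $1\le r\le p$. If $m\le K$, take $W=t$. Otherwise, let $i$ be minimal with $m/2^i\le K$, and take $k=\lfloor m/2^i\rfloor$ in (4). With $g=p2^i$ we have

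$$g\le2T/K,\qquad t-g\le\mathbb EW\le t,\qquad\operatorname{Var}W\le kg^2\le2T^2/K .$$

These give the first two bounds in (8).

Since $\alpha g\le1/2$, we also have $\mathbb Ee^{\alpha p\Gamma_1}\le(1-\alpha g)^{-1}\le e^{\alpha g+\alpha^2g^2}$. Hence $\mathbb Ee^{\alpha(W-t)}\le e^{2\kappa^2/K}\le2$. Markov's inequality gives the third bound.

### B. The Two-Sample Scheme

Run the chain from $x$. Let $U$ be an independent geometric variable whose success probability $\omega$ is a power of two in $[\alpha,2\alpha)$. Using independent randomness for the second wait, set

$$\tau=\begin{cases}U+W(T-U,\,p_{X_U}),&U<T,\\ U,&U\ge T.\end{cases}$$

Let $G'=\mathbb E\sum_{t<\tau}e_{X_t}$, and let $\Lambda$ be the law of $X_\tau$. Then

$$G'=e_x\mathbb EO_U+\sum_{v<T}\sum_s\Pr(U=v)\,Q^v(x,s)\,e_s\mathbb EO_{W(T-v,p_s)} .$$

So $G'$ has a representation as in (5) with total weight at most $2$.

If all states have a common effective period $p$, take $p_s=p$ and let $\tau=W(T,p)$ instead, independently of $U$ and of the chain. The total weight is then $1$, and $U$ appears only in the analysis.

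The rest of the proof covers both schemes. In both,

$$G'(I-Q)=e_x-\Lambda,\qquad |G'|=\mathbb E\tau\ge T-2T/K .\tag{9}$$

For $t\ge T$, condition on the whole path of the chain. By (8) and $\Pr(U>t)\le e^{-\alpha t}$, the conditional probability of $\tau>t$ is at most $3e^{-\alpha(t-T)}$. Using (2) and $2\lambda\le\alpha\le1$,

$$G'\le\Big(1+3\lambda\sum_{v\ge0}e^{-(\alpha-\lambda)v}\Big)G\le\Big(1+\frac{12\lambda}{\alpha}\Big)G=\Big(1+\frac\eta2\Big)G .\tag{10}$$

### C. The Terminal Deficit

Condition on $U=v<T$ and $X_v=s$. The variable $V=\tau-v$ is then independent of the path. It satisfies $V\equiv T-v\pmod{p_s}$ and $\mathbb E|V-(T-v)|\le2T/\sqrt K$. By (6), discarding any outcomes with $V<0$,

$$\Pr(X_\tau=y\mid U=v,X_v=s)\ge\sum_{i=0}^{T-v}w_{s,y}(i)\,\mathbb E\,u_s(V-i).$$

Put $j=T-v-i$. If $j>T/L$, then (3) gives

$$u_s(j)-\mathbb E\,u_s(V-i)\le\frac{2n}L+\frac{4n^2L^2}{\sqrt K}\le\frac{3n}L .$$

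For $j\le T/L$ this difference is at most $1$. Let $d_j$ denote the applicable bound, $3n/L$ or $1$.

For each $v<T$, (6) also gives

$$Q^T(x,y)=\sum_sQ^v(x,s)\sum_{i=0}^{T-v}w_{s,y}(i)\,u_s(T-v-i).$$

Average over $v$ and subtract. Using $\Pr(U=v)\le\omega$ and the inequality in (6),

$$\begin{aligned}
\Pr(U<T)\,Q^T(x,y)-\Lambda(y)&\le\omega\sum_s\sum_{j=0}^{T-1}d_j\sum_{v+i=T-j}Q^v(x,s)w_{s,y}(i)\\
&\le\omega n\sum_{j=0}^{T-1}d_j\,Q^{T-j}(x,y).
\end{aligned}$$

In the last sum, the terms with $j>T/L$ contribute at most $(3n/L)G(y)$. There are at most $2T/L$ other terms, and by (2) they contribute at most $(4n/L)G(y)$. The whole right side is therefore at most $14n^2G(y)/(\kappa T)$.

Finally, $\Pr(U\ge T)\le\mathbb EU/T\le1/\kappa$ and $e_xQ^T\le\lambda G$. Hence

$$e_xQ^T-\Lambda\le\frac{16n^2}{\kappa T}\,G .\tag{11}$$

### D. Exact Correction

Let $R=G-(1-\eta)G'$. By (10), $R\ge(\eta/2)G$. By (9), $|R|\le\eta T+2T/K\le50nT/\kappa$.

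Choose a power of two $q\in[5n/T,10n/T)$, and define

$$\beta=R\big(I-(1-q)Q\big)=qR+(1-q)(\eta e_x-\Delta),\qquad\Delta=e_xQ^T-(1-\eta)\Lambda .$$

The second expression follows from (9) and $G(I-Q)=e_x-e_xQ^T$. By (2) and (11),

$$\Delta\le\Big(\eta\lambda+\frac{16n^2}{\kappa T}\Big)G=\frac{112n^2}{\kappa T}\,G,\qquad\text{while}\qquad qR\ge\frac{120n^2}{\kappa T}\,G .$$

Thus $\beta\ge0$. Its weight is $|\beta|=q|R|\le500n^2/\kappa$.

A geometric variable $\Gamma$ with mean $1/q$ belongs to the family and has $\mathbb EO_\Gamma=(I-(1-q)Q)^{-1}$. Therefore

$$G=(1-\eta)G'+\beta\,\mathbb EO_\Gamma ,$$

which is the required decomposition. ∎

## Appendix F: Proof of Theorems 3 and 4

### A. The LP Value Is at Most $h^\star(f)$

**Replacing one epoch.** Fix $\gamma=(s,\delta,a)$, an action $b$ and a wait $z$. Write $z=r'+M(T-1)$ with $0\le r'<M$ and $T\ge1$.

Define a chain $Q$ on $\mathcal S\cup\{\partial\}$. On $\mathcal S$ it equals $P_b^M$. Its row at $\partial$ is $e_sP_a^\delta P_b^{r'}$, and it has no transition into $\partial$. Let $\chi$ be the column vector equal to $c_b(M)$ on $\mathcal S$ and to $\mathsf c(\gamma,b,r')$ at $\partial$. For every $w\ge1$:

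- The epoch from $\gamma$ with action $b$ and wait $r'+M(w-1)$ has next-sample law $e_\partial Q^w$ and cost $e_\partial O_w\chi$.
- The epoch from $(s',\delta',b)$ with action $b$ and wait $(M-\delta')+M(w-1)$ has next-sample law $e_{s'}Q^w$ and cost $e_{s'}O_w\chi$.

Durations obey the same formulas with $C\equiv1$.

Cut $\{0,\dots,T-1\}$ into $\lceil T/T_0\rceil$ intervals of length at most $T_0$. Apply Lemma 4 to each interval, averaging over the state at its start. This gives

$$e_\partial O_T=\sum_W\beta_W\mathbb EO_W,\qquad\sum_W|\beta_W|\le\Big(2+\frac\varepsilon4\Big)\Big(1+\frac z{T_0}\Big).\tag{12}$$

Replace one unit of the epoch $(\gamma,b,z)$ by the following menu epochs, with $w$ drawn from the law of $W$. Use $\beta_W(\partial)$ units of the first kind, and $\nu(\delta')\beta_W(s')$ units of the second kind.

Multiplying (12) by $\chi$ shows that total cost and duration are preserved. The $\partial$ coordinate of (12) gives $\sum_W\beta_W(\partial)=1$. Multiplying (12) by $I-Q$ gives

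$$e_\partial-e_\partial Q^T=\sum_W\beta_W\,(I-\mathbb EQ^W).$$

So the net flow at every lifted state is preserved as well.

**Replacing a policy.** Take any policy with $F\le f$ and a horizon $t$. Keep the epochs with $S_i<t$, and replace each wait by $\min\{Z_i,\max(t-D_i,0)\}$. This changes nothing before slot $t$, and the last epoch ends in $[t,t+M]$.

Let $x_t(\gamma,b,z)$ be the expected number of these epochs of type $(\gamma,b,z)$, divided by $t$. Given the controller's history and decision at a delivery, the Markov property gives the epoch the transition law $\mathsf p$ and expected cost $\mathsf c$. Consequently:

- The net flow of $x_t$ at each lifted state is at most $1/t$ in absolute value.
- Its total duration lies in $[1,1+M/t]$.
- Its cost is within $M/t$ of the policy's expected average cost over $t$ slots.
- It satisfies $\sum x_t=\mathbb EN_t/t$ and $\sum z\,x_t\le1$.

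Apply the replacement to every type of epoch. We obtain a vector $y_t$ on the finite set of LP variables, with the same net flow, cost and duration. By (12),

$$\limsup_{t\to\infty}|y_t|\le(2+\varepsilon/4)(f+1/T_0)\le(2+\varepsilon)f .$$

Any limit point of $y_t$ is feasible for Problem 2 and has cost at most $J$. Hence $v\le h^\star(f)$.

### B. From the LP to a Policy

Let $y$ be optimal, and put $y(\gamma)=\sum_{b,\mu}y(\gamma,b,\mu)$. At states with $y(\gamma)>0$, choose $(b,\mu)$ with probability $y(\gamma,b,\mu)/y(\gamma)$.

The measure $y(\gamma)$ is invariant under this rule. Its support is therefore a union of closed irreducible classes. We do not assume that there is only one. For a class $\mathcal K$, let $d_{\mathcal K}$, $c_{\mathcal K}$ and $y_{\mathcal K}$ be its contributions to $\sum y\,\mathsf d$, $\sum y\,\mathsf c$ and $\sum y$.

The policy first selects $\mathcal K$ with probability $d_{\mathcal K}$ and fixes a state $(s,\delta,a)\in\mathcal K$. It uses action $a$ and uniform waits in $\{0,\dots,|\mathcal S|-1\}$ until that lifted state occurs. Each of these waits belongs to the menu. Since $P_a$ is irreducible, this phase has finite expected duration. The policy then follows the stationary rule.

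By the renewal-reward theorem, its cost and frequency in $\mathcal K$ are $c_{\mathcal K}/d_{\mathcal K}$ and $y_{\mathcal K}/d_{\mathcal K}$. Averaging over $\mathcal K$ gives $J=v$ and $F=|y|\le(2+\varepsilon)f$.

### C. Size and Running Time

Counting the parameters in (4) gives $|\mathcal M|=O(ML^2K\log T_0)=O(M\kappa^{18}\log T_0)$.

A menu wait has the form $Z=z_0+Mp\sum_{l\le k}(\Gamma_l-1)$, where $z_0=r'+M(r+pk-1)\ge0$. With $q=2^{-i}$,

$$\mathbb EB^Z=B^{z_0}\Big(q\big(I-(1-q)B^{Mp}\big)^{-1}\Big)^k,\qquad B=\begin{pmatrix}P_b&C(\cdot,b)\\0&1\end{pmatrix}.$$

The underlying series converges because $B$ has spectral radius one. The upper blocks of $\mathbb EB^Z$ are $\mathbb EP_b^Z$ and $\mathbb E\,c_b(Z)$.

All exponents are polynomial in $M$ and $\kappa$, and $i\le\log_2T_0$. The LP coefficients are therefore rationals of polynomial length that can be computed in polynomial time. The LP can then be solved exactly in polynomial time. This proves Theorem 3. ∎

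### D. Theorem 4

It suffices to find a common effective period for each chain $Q$ of Appendix F-A. The second part of Lemma 4 then replaces $2+\varepsilon/4$ by $1+\varepsilon/4$ in (12), and $(1+\varepsilon/4)^2\le1+\varepsilon$.

For (i), enlarge $\kappa$ if necessary so that $L\ge1/\sigma$. By Lemma 3, every state of $P_b$ has effective period $1$. Substituting $(Mt,Mt')$ into (3) gives the same property for $P_b^M$, and increasing $n$ only weakens (3). The state $\partial$ satisfies (3) because it is never revisited.

For (ii), every multiple of an effective period is an effective period. So $p=\prod_sp_s\le L^n$ is common to all states. Use $\mathcal W(L^n,T_0)$ in Algorithm 1. For fixed $n$, the bounds in Appendix F-C remain polynomial. ∎
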